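\documentclass[aps,prx,onecolumn,amsmath,amssymb,nofootinbib]{revtex4-2}
\usepackage{amsthm,physics}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\id}{\openone}

\begin{document}

\title{Certifying fermionic Gaussian states with one adaptive qubit
and subquadratically many copies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dangniam, Premcharoen, Sripech and Chotibut showed that every pure fermionic
Gaussian state on $d$ modes can be certified to infidelity $\epsilon$ from
$O(d^2\epsilon^{-1})$ copies, using single-qubit measurements of which one per
copy is adaptive. They asked whether $d^2$ can be lowered without more
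adaptivity. We show that it can. Our protocol certifies every such state from
$O(d^{7/4}\epsilon^{-1})$ copies. It accepts the target with certainty, has one
adaptive qubit, and needs $O(d^3)$ arithmetic operations per copy. It tilts the
measurement axes of many qubits slightly away from $Z$, so that the last qubit
tests many pairs of modes at once. Leaving the computational basis on many
qubits is necessary: tests that leave it on at most $m$ preselected qubits have
worst-case spectral gap $O(m^2/d^2)$. The proof uses the parent Hamiltonian of
the target and the Pfaffian form of its amplitudes. The copy bound extends to
phase-dressed Gaussian states.
\end{abstract}

\maketitle

\section{Introduction}

A device that is meant to prepare a state $\ket\psi$ should be checked with
operations much simpler than the preparation. Single-qubit measurements are the
natural choice. Their cost has two parts: the number of copies consumed, and
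the number of qubits whose basis must wait for earlier outcomes.

For arbitrary pure states the second cost is unavoidable. Gupta, He and
O'Donnell \cite{GHO} certify any $d$-qubit pure state from $O(d/\epsilon)$
copies with $d-1$ adaptive qubits. They also exhibit states that need
exponentially many copies if only a small constant fraction of the qubits is
adaptive. Pure fermionic Gaussian states (fGSs), which include Slater
determinants and BCS states, escape this obstruction. Dangniam \emph{et al.}\
\cite{DPSC} certify all of them from $O(d^2/\epsilon)$ copies with a single
adaptive qubit. Their bound is tight for their protocol, and their first open
problem asks whether another protocol can beat $d^2$ with no additional
adaptive measurement. We answer this question.

\paragraph*{Results.}
Algorithm 1 certifies any $d$-mode pure fGS to infidelity $\epsilon$ with
confidence $1-\delta$ using
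\begin{equation}\label{eq:main}
N\le\left\lceil \frac{C\,d^{7/4}}{\epsilon}\ln\frac1\delta\right\rceil
\end{equation}
copies, where $C$ is an absolute constant (Theorem~\ref{thm:main}). The target,
the measurement model and the order of the classical cost are those of
Ref.~\cite{DPSC}.

Each round of the protocol of Ref.~\cite{DPSC} tests the parity or a single
uniformly random pair of modes. This is slow for two different reasons.
First, only a few pairs may matter, as in a product of dimers. We deal with
this by sampling pairs according to the covariance matrix. Second, an error may
be spread over $\Theta(d^2)$ pairs, each of tiny amplitude. No reweighting of
the pairs helps then (Proposition~\ref{prop:lower}). We deal with this by
tilting many measurement axes, which lets many pairs interfere on the adaptive
qubit. The main difficulty is that terms of higher order in the tilts can
overwhelm this signal. We show that when they do, the target has so many large
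amplitudes nearby that the missing information is supplied by other tests.

Section~\ref{sec:related} discusses earlier work and Sec.~\ref{sec:background}
sets up notation. Section~\ref{sec:results} contains the protocol and the
results, and Sec.~\ref{sec:discussion} lists what remains open. The longer
proofs are in the appendices.

\section{Related works}\label{sec:related}

Table~\ref{tab} compares protocols that use single-qubit measurements.

\begin{table}[h]
\begin{ruledtabular}
\begin{tabular}{llcc}
Approach & Pure targets & Adaptive qubits & Copies\\ \hline
Fidelity witness \cite{Gluza}, as analyzed in \cite{DPSC} & all fGSs & $0$ & $O(d^3\epsilon^{-2})$\\
Shadow overlap \cite{HPS} & Haar-typical & $1$ & $O(d^2\epsilon^{-1})$\\
Two-basis test \cite{CLS} & Haar-typical & $0$ & $O(\epsilon^{-2})$\\
Decision-tree basis \cite{GHO} & all & $d-1$ & $O(d\,\epsilon^{-1})$\\
Uniform pair tests \cite{DPSC} & all fGSs & $1$ & $O(d^2\epsilon^{-1})$\\
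\textbf{This work} & all fGSs & $1$ & $O(d^{7/4}\epsilon^{-1})$
\end{tabular}
\end{ruledtabular}
\caption{Copy complexity at constant confidence. ``Haar-typical'' refers to the
Haar measure on all $d$-qubit states.}\label{tab}
\end{table}

\paragraph*{Certification with one held-out qubit.}
Measuring all qubits but one, and comparing the last with its conditional
target state, is the idea of Huang, Preskill and Soleimanifar \cite{HPS}, as is
the analysis through a Markov chain. The parity test and the pair test below
are those of Ref.~\cite{DPSC}, which is the closest earlier work. It is known
that using more than one product basis helps for Haar-typical targets
\cite{CLSW,CLS}. Those results give no guarantee for fGSs, which form a set of
Haar measure zero. To our knowledge, $d^2$ was the best dependence on $d$ known
for all fGSs with a bounded number of adaptive qubits.

\paragraph*{Fully adaptive certification.}
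The protocol of Ref.~\cite{GHO} still uses fewer copies than ours, at the price
of feed-forward on almost every qubit. Li and Zhu \cite{LZ} give other adaptive
protocols for arbitrary pure states.

\paragraph*{Proof techniques.}
Ref.~\cite{DPSC} bounds its gap through zero-free regions and entropy
contraction. We start from a parent Hamiltonian instead. Transferring a
Hamiltonian gap to a Markov chain on the ground-state distribution follows
Bravyi \emph{et al.}\ \cite{BGL,BCGL}. We also use three standard devices:
comparison of Dirichlet forms by flows \cite{Sinclair,DS}, dyadic truncation
\cite{BCLS}, and localization by a Lipschitz cutoff.

\section{Notation and background}\label{sec:background}

We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$. Throughout,
$d\ge2$ and
\begin{equation}
\ell=d^{1/4},\qquad \Lambda=d^{3/4},\qquad\text{so that}\quad d=\ell^4,\quad\Lambda=\ell^3 .
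\end{equation}

\subsection{Quantum state verification}

We use the framework of Refs.~\cite{PLM,ZH}. Each copy undergoes a test with
acceptance operator $0\le\Omega\le\id$, and perfect completeness means
$\Omega\ket\psi=\ket\psi$. The spectral gap $\gamma(\Omega)$ is the largest
$\gamma$ with $\id-\Omega\ge\gamma(\id-\dyad\psi)$. Independent copies of
average infidelity at least $\epsilon$ all pass with probability at most
$(1-\gamma\epsilon)^N$. Hence $\lceil(\gamma\epsilon)^{-1}\ln\delta^{-1}\rceil$
copies suffice.

\subsection{Fermionic Gaussian states}

Modes are identified with qubits by the Jordan--Wigner transformation, and mode
$j$ has Majorana operators $c_j,c_{d+j}$. A pure fGS is the image of a number
state under a Gaussian unitary. Its covariance matrix
$\Gamma_{\mu\nu}=-\frac i2\expval{[c_\mu,c_\nu]}{\psi}$ is real, antisymmetric
and orthogonal. For $j\ne k$, let $g_{jk}$ be the Frobenius norm of the
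$2\times2$ block of $\Gamma$ that couples modes $j$ and $k$, and set
\begin{equation}\label{eq:w}
w_{jk}=\Lambda\bigl(g_{jk}^2+1/d\bigr).
\end{equation}
Orthogonality gives $\sum_{j\neq k} g_{jk}^2\le2$ for each $k$. Thus
$w_{jk}\ge1/\ell$ and $\sum_{j<k}w_{jk}\le\frac32\Lambda d$.

Let $V\subset\{0,1\}^d$ be the parity sector of $\psi$. Put
$\psi(x)=\braket{x}{\psi}$ and $\pi(x)=|\psi(x)|^2$. We write $x^T$ for $x$ with
the bits in $T$ flipped, and abbreviate $x^j=x^{\{j\}}$ and $x^{jk}=(x^j)^k$. In
particular $x^{jj}=x$. An \emph{edge} is a pair $\{x,x^{jk}\}\subset V$ with
$j\ne k$.

An fGS with nonzero vacuum amplitude is proportional to
$\exp(\frac12\sum B_{jk}a_j^\dagger a_k^\dagger)\ket{0\cdots0}$ for an
antisymmetric matrix $B$ \cite{Thouless}. Bit flips are Majorana monomials, so
they preserve Gaussianity. Hence, whenever $\psi(x)\ne0$, there is an
antisymmetric $B=B(x)$ with
\begin{equation}\label{eq:pf}
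\psi(x^T)=\psi(x)\Pf B_T\qquad\text{for all $T$ of even size.}
\end{equation}
For such $x$ we define
\begin{equation}
A_{jk}(x)=\sqrt{\pi(x^{jk})/\pi(x)},\qquad
r_j(x)^2=\sum_{k=1}^d A_{jk}(x)^2,\qquad
\alpha(x)^2=\sum_{j=1}^d r_j(x)^2 .
\end{equation}
Thus $A_{jj}=1$, and $A_{jk}=|B_{jk}|$ for $j\neq k$. We call $\alpha(x)$ the
\emph{depth} of $x$. It is large when $x$ is much less likely than its
neighbors.

\section{Results}\label{sec:results}

\subsection{Protocol}

For $\zeta\in\mathbb C$, the \emph{tilted basis} with tilt $\zeta$ consists of
the two bras
\begin{equation}\label{eq:basis}
\frac{\bra0+\zeta\bra1}{\sqrt{1+|\zeta|^2}},\qquad
\frac{\bra1-\bar\zeta\bra0}{\sqrt{1+|\zeta|^2}},
\end{equation}
with outcomes $0$ and $1$. Given a qubit $a$, a set $I\subseteq[d]\setminus\{a\}$
and $\tau>0$, the test $\mathsf T(a,I,\tau)$ has three steps.
\begin{enumerate}
\item Measure each $j\in I$ with tilt $\sqrt\tau\,e^{i\theta_j}$, where the
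$\theta_j$ are independent and uniform. Measure the other qubits, except $a$, in
the computational basis.
\item Compute the conditional state of qubit $a$ under $\psi$. Reject if the
outcomes have probability zero under $\psi$.
\item Measure qubit $a$ in a basis containing that state, and accept if and only
if that state is found.
\end{enumerate}
All bases in step 1 are fixed before anything is measured.

\medskip\noindent\textbf{Algorithm 1.} On each copy, run one of the following
six tests, chosen uniformly.
\begin{itemize}
\item \emph{Parity test.} Measure every qubit in the computational basis and
accept if and only if the outcome lies in $V$.
\item \emph{Pair test.} Draw $a<k$ with probability proportional to $w_{ak}$ and
run $\mathsf T(a,\{k\},1)$.
\item \emph{Sparse test.} Draw $a$ uniformly. Put each other qubit in $I$
independently with probability $q=1/(16\Lambda)$, and run
$\mathsf T(a,I,1/\Lambda)$.
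\item \emph{Dense tests} $s=2,3,4$. Draw $a$ uniformly and run
$\mathsf T(a,[d]\setminus\{a\},d^{-s})$.
\end{itemize}
The conditional state in step 2 is given by two Pfaffians, so it costs $O(d^3)$
arithmetic operations (Appendix~\ref{app:classical}).

\subsection{Efficiency bound}

\paragraph*{The verification operator and completeness.}
Let $\Omega$ be the acceptance operator of Algorithm 1. Fix the bases in step 1,
and let $\varphi_z,\psi_z\in\mathbb C^2$ be the unnormalized states of qubit $a$
left by outcome $z$ on inputs $\varphi$ and $\psi$. The input $\varphi$ is
rejected with probability
\begin{equation}\label{eq:dist}
\sum_z\operatorname{dist}(\varphi_z,\mathbb C\psi_z)^2 .
\end{equation}
This vanishes for $\varphi=\psi$, so $\Omega\ket\psi=\ket\psi$.

\paragraph*{Soundness.}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every pure fGS on $d$ modes,
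\begin{equation}
\gamma(\Omega)\ge \frac1{C\,d^{7/4}} .
\end{equation}
Consequently Algorithm 1 achieves the copy bound \eqref{eq:main}.
\end{theorem}

We derive the theorem from two propositions. In both we assume that $\pi>0$ on
$V$. Every vector in the sector is then of the form $f\psi$, with amplitudes
$f(x)\psi(x)$, for some $f:V\to\mathbb C$. Put
\begin{equation}
\Delta(x,z)=|f(x)-f(z)|^2,\qquad \mu(x,z)=\min\{\pi(x),\pi(z)\}.
\end{equation}
For $a\ne k$, call $(x,a,k)$ \emph{clear} if, with $A=A(x)$,
\begin{equation}\label{eq:clear}
S_1:=\sum_{b\ne a}\min\Bigl\{1,\frac{A_{ab}^2}{\Lambda}\Bigr\}\le\Lambda,\quad
S_2:=\sum_{b\ne k}\min\Bigl\{1,\frac{A_{kb}^2}{\Lambda^2}\Bigr\}\le\Lambda,\quad
S_3:=\sum_{b<b'}\min\Bigl\{1,\frac{A_{bb'}^2}{\Lambda^2}\Bigr\}\le\Lambda^2 .
\end{equation}
Define the Dirichlet form $\cE=\cE_{\rm pair}+\cE_{\rm sp}+\cE_2+\cE_3+\cE_4$ by
\begin{align}
\cE_{\rm pair}(f)&=\sum_{x\in V}\sum_{j<k}w_{jk}\,\mu(x,x^{jk})\,\Delta(x,x^{jk}),\\
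\cE_{\rm sp}(f)&=\sum_{(x,a,k)\ \rm clear}\min\{\pi(x),\pi(x^{ak})/\Lambda\}\,\Delta(x,x^{ak}),\\
\cE_s(f)&=\sum_{x:\ \alpha(x)\le d^s/2}\ \sum_{a,k}\frac{\Lambda\,\pi(x^{ak})}{d^s+r_a(x)^2}\,\Delta(x,x^{ak}).
\end{align}

\begin{proposition}[The tests detect $\cE$]\label{prop:tests}
For every $f$, we have $\cE(f)\lesssim\Lambda d\,\expval{(\id-\Omega)}{f\psi}$.
\end{proposition}

\begin{proposition}[Poincar\'e inequality]\label{prop:poincare}
For every $f$, we have $\Var_\pi f\lesssim\cE(f)$.
\end{proposition}

Proposition~\ref{prop:tests} is proved in Appendix~\ref{app:tests} by isolating
the terms of first order in the tilts. Proposition~\ref{prop:poincare} takes
three steps. Appendix~\ref{app:stars} uses the parent Hamiltonian to bound the
variance by a sum over edges. Appendix~\ref{app:routing} reroutes the edges that
are not clear. Appendix~\ref{app:poincare} removes the very deep strings, for
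which rerouting is too expensive.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that $\pi>0$ on $V$, and put $R=\id-\Omega$. Write any vector as
$\varphi=f\psi+\varphi'$, with $\varphi'$ in the opposite parity sector. The
parity test gives $\|\varphi'\|^2\le6\expval R\varphi$. Since $0\le R\le\id$,
\[
\expval R{f\psi}\le2\expval R\varphi+2\|\varphi'\|^2\le14\expval R\varphi .
\]
The two propositions now give
\begin{equation}\label{eq:final}
\|\varphi\|^2-|\braket{\psi}{\varphi}|^2=\Var_\pi f+\|\varphi'\|^2\lesssim\Lambda d\,\expval R\varphi ,
\end{equation}
and $\Lambda d=d^{7/4}$.

The fGSs of a given parity form one orbit of the connected group
$\mathrm{Spin}(2d)$. Each amplitude $\psi(x)$, $x\in V$, is a nonzero
real-analytic function on this group, so the states with $\pi>0$ on $V$ are
dense. The weights $w_{jk}$ are continuous in $\psi$. The rejection probability
\eqref{eq:dist} is bounded, and it is upper semicontinuous in $\psi$ because it
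can only jump up where $\psi_z=0$. By the reverse Fatou lemma,
\eqref{eq:final} passes to the limit.
\end{proof}

\subsection{Why many qubits must leave the computational basis}

Call a test \emph{$m$-sparse} if it selects a set $S$ of at most $m$ qubits in
advance, measures the others in the computational basis, and then performs an
arbitrary outcome-dependent measurement on $S$. All tests of Ref.~\cite{DPSC}
are $2$-sparse.

\begin{proposition}\label{prop:lower}
For every even $d$ there is an fGS for which every mixture of perfectly complete
$m$-sparse tests has spectral gap at most $2m^2/d^2$.
\end{proposition}

\begin{proof}
Let $u^\dagger=\sqrt{2/d}\sum_{j\le d/2}a_j^\dagger$ and
$v^\dagger=\sqrt{2/d}\sum_{j>d/2}a_j^\dagger$. Put
$\ket\chi=u^\dagger v^\dagger\ket{0\cdots0}$ and
$\ket{\psi_\pm}=(\ket{0\cdots0}\pm\ket\chi)/\sqrt2$. These are orthogonal fGSs.
Take $\psi_+$ as the target and $\psi_-$ as the input.

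If some qubit outside $S$ gives outcome $1$, the two conditional vectors differ
by a sign, so the test accepts. Otherwise they differ by $\sqrt2\,\chi_S$, where
$\chi_S$ is the part of $\chi$ with both particles in $S$. The rejection
probability is therefore at most $2\|\chi_S\|^2\le2(m/2)^2(2/d)^2$.
\end{proof}

In particular, no choice of weights makes pair tests subquadratic.

\subsection{Certifying phase-dressed states}

Following Ref.~\cite{DPSC}, a phase-dressed state has amplitudes
$e^{i\vartheta(x)}\psi(x)$, where $\psi$ is an fGS and $\vartheta$ is a real
function.

\begin{corollary}
Run Algorithm 1 with the weights $w_{jk}$ of $\psi$ and the conditional states
of the dressed state. It certifies the dressed state with the copy bound
\eqref{eq:main}.
\end{corollary}

\begin{proof}
Proposition~\ref{prop:poincare} involves only $\pi$ and the weights. The proof
of Proposition~\ref{prop:tests} uses only the parity of the target and the
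moduli of its amplitudes. The limiting argument is unchanged.
\end{proof}

Unlike in Ref.~\cite{DPSC}, we do not claim efficient classical processing for
dressed states, because a tilted amplitude involves many values of $\vartheta$.

\section{Summary and Discussion}\label{sec:discussion}

One adaptive qubit suffices to certify every pure fGS from
$O(d^{7/4}\epsilon^{-1}\ln\delta^{-1})$ copies. The quadratic cost in
Ref.~\cite{DPSC} is therefore not forced by the limit on adaptivity.

\paragraph*{The optimal exponent.}
We do not know whether $7/4$ is optimal. It is the value at which the congestion
bounds of Appendix~\ref{app:routing} balance. It remains open whether one
adaptive qubit can match the $O(d/\epsilon)$ copies of the fully adaptive
protocol \cite{GHO}.

\paragraph*{Constants and calibration.}
The improvement is asymptotic, and we have not optimized $C$. The smallest tilt
angle is about $d^{-2}$, and the analysis assumes that the bases are implemented
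exactly. It would be useful to know whether coarser angles suffice.

\begin{thebibliography}{99}
\bibitem{GHO} M. Gupta, W. He and R. O'Donnell, Few single-qubit measurements
suffice to certify any quantum state, arXiv:2506.11355.
\bibitem{DPSC} N. Dangniam, L. Premcharoen, M. Sripech and T. Chotibut,
Certifying fermionic Gaussian states (and a little more) with optimal precision
dependence, arXiv:2609.28233.
\bibitem{Gluza} M. Gluza, M. Kliesch, J. Eisert and L. Aolita, Fidelity
witnesses for fermionic quantum simulations, Phys. Rev. Lett. \textbf{120},
190501 (2018).
\bibitem{HPS} H.-Y. Huang, J. Preskill and M. Soleimanifar, Certifying almost
all quantum states with few single-qubit measurements, arXiv:2404.07281.
\bibitem{CLS} A. Coladangelo, J. Li and J. Slote, Robust quantum state
certification and uncertainty principles for total influence, arXiv:2607.27184.
\bibitem{CLSW} A. Coladangelo, J. Li, J. Slote and E. Wu, The power of two
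bases, arXiv:2602.11616.
\bibitem{LZ} Y. Li and H. Zhu, Universal and efficient quantum state
verification via Schmidt decomposition and mutually unbiased bases,
arXiv:2506.19809.
\bibitem{BGL} S. Bravyi, D. Gosset and Y. Liu, How to simulate quantum
measurement without computing marginals, Phys. Rev. Lett. \textbf{128}, 220503
(2022).
\bibitem{BCGL} S. Bravyi, G. Carleo, D. Gosset and Y. Liu, A rapidly mixing
Markov chain from any gapped quantum many-body system, arXiv:2207.07044.
\bibitem{Sinclair} A. Sinclair, Improved bounds for mixing rates of Markov
chains and multicommodity flow, Combin. Probab. Comput. \textbf{1}, 351 (1992).
\bibitem{DS} P. Diaconis and L. Saloff-Coste, Comparison theorems for
reversible Markov chains, Ann. Appl. Probab. \textbf{3}, 696 (1993).
\bibitem{BCLS} D. Bakry, T. Coulhon, M. Ledoux and L. Saloff-Coste, Sobolev
inequalities in disguise, Indiana Univ. Math. J. \textbf{44}, 1033 (1995).
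\bibitem{PLM} S. Pallister, N. Linden and A. Montanaro, Optimal verification of
entangled states with local measurements, Phys. Rev. Lett. \textbf{120}, 170502
(2018).
\bibitem{ZH} H. Zhu and M. Hayashi, General framework for verifying pure quantum
states in the adversarial scenario, arXiv:1909.01943.
\bibitem{Thouless} D. J. Thouless, Nucl. Phys. \textbf{21}, 225 (1960);
P. Ring and P. Schuck, \emph{The Nuclear Many-Body Problem} (Springer, 1980),
Appendix E.
\bibitem{Brod} D. J. Brod, Efficient classical simulation of matchgate circuits
with generalized inputs and measurements, arXiv:1602.03539.
\bibitem{Stembridge} J. R. Stembridge, Nonintersecting paths, Pfaffians, and
plane partitions, Adv. Math. \textbf{83}, 96 (1990).
\end{thebibliography}

\appendix

\section{The parent Hamiltonian as a sum over stars}\label{app:stars}

In Appendices~\ref{app:stars}--\ref{app:poincare} we assume that $\pi>0$ on $V$.
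The \emph{star} of a string $y\notin V$ is $\{y^1,\dots,y^d\}\subset V$. Each
edge lies in exactly two stars. We write $Q[u]=u^\dagger Qu$, and products of
vectors are taken entrywise.

\begin{lemma}\label{lem:ham}
For each $y\notin V$ let $v_y=(\psi(y^j))_{j}$ and $f_y=(f(y^j))_j$. There are
$d\times d$ matrices $Q_y$, independent of $f$, with $0\le Q_y\le\id$,
$Q_yv_y=0$ and $|(Q_y)_{jk}|\le g_{jk}$ for $j\ne k$, such that
\begin{equation}\label{eq:ham}
2\Var_\pi f\le\sum_{y\notin V}Q_y[f_yv_y].
\end{equation}
\end{lemma}

\begin{proof}
The matrix $P=(\id+i\Gamma)/2$ is an orthogonal projector. Let
$\mathcal N=\frac12\sum_{\mu\nu}P_{\mu\nu}c_\mu c_\nu$. If $\psi$ is a number
state, then $\mathcal N$ counts the modes whose occupation differs from it. The
definition is covariant under Gaussian unitaries. So in general
$\mathcal N\psi=0$, and $\mathcal N\ge2$ on the orthogonal complement of $\psi$
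in its parity sector. Hence $\expval{\mathcal N}{\varphi}\ge2\Var_\pi f$ for
$\varphi=f\psi$.

Inserting the computational basis gives
$\expval{\mathcal N}{\varphi}=\frac12\sum_{y\notin V}P[\eta_y]$, where
$\eta_y(\mu)=\mel{y}{c_\mu}{\varphi}$. Both $\eta_y(j)$ and $\eta_y(d+j)$ equal
$\varphi(y^j)$ times a phase that does not depend on $\varphi$. Thus
$\eta_y=\sqrt2\,W_y(f_yv_y)$, where $W_y$ is a $2d\times d$ isometry whose $j$th
column is supported on $\{j,d+j\}$. Put $Q_y=W_y^\dagger PW_y$. Then
$0\le Q_y\le\id$, $|(Q_y)_{jk}|\le g_{jk}/2$, and \eqref{eq:ham} holds. Taking
$f=1$ gives $\sum_yQ_y[v_y]=0$, so $Q_yv_y=0$ for every $y$.
\end{proof}

\begin{remark}
Since $Q_y\le\id$ and $Q_yv_y=0$, the term $Q_y[f_yv_y]$ is at most the squared
distance from $f_yv_y$ to $\mathbb Cv_y$. This distance squared is
$\sum_{j<k}\pi(y^j)\pi(y^k)\Delta(y^j,y^k)/\sum_j\pi(y^j)$. Therefore
\begin{equation}\label{eq:old}
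\Var_\pi f\le\sum_{{\rm edges}\ \{x,z\}}\frac{\pi(x)\pi(z)}{\pi(x)+\pi(z)}\,\Delta(x,z).
\end{equation}
This is the gap bound $2/(d(d-1))$ of Ref.~\cite{DPSC}, here with an elementary
proof.
\end{remark}

To go beyond \eqref{eq:old} we also use the bound on the off-diagonal entries.

\begin{lemma}\label{lem:star}
Let $0\le Q\le\id$, $Qv=0$, and $|Q_{jk}|\le g_{jk}$ for $j\neq k$. Put
$\pi_j=|v_j|^2>0$ and $\Pi=\sum_j\pi_j$. For every $f\in\mathbb R^d$ there are
numbers $\kappa_{jk},m_{jk}\ge0$ ($j\ne k$), vanishing unless $\pi_j\ge\pi_k$,
such that $Q[fv]\lesssim\sum_{j\ne k}\kappa_{jk}(f_j-f_k)^2$ and
\begin{gather}
\kappa_{jk}\le\Lambda g_{jk}^2\pi_k+m_{jk},\qquad m_{jk}\lesssim\pi_j/\Lambda,\qquad
\sum_jm_{jk}\lesssim\pi_k,\label{eq:a}\\
\kappa_{jk}\lesssim\min\Bigl\{(g_{jk}+1/\Lambda)\,\pi_j,\ \
\Lambda(1+g_{jk}\sqrt\Lambda)\,\frac{\pi_j\pi_k}{\Pi}\Bigr\}.\label{eq:b}
\end{gather}
\end{lemma}

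\begin{proof}
Since $Qv=0$, we may shift $f$ so that $\sum_j\pi_jf_j=0$. Let
$H=\{j:\pi_j\ge\Pi/\Lambda\}$ and let $L$ be its complement. For a set $J$ of
indices, $\pi(J)=\sum_{j\in J}\pi_j$, and $v_J$ is $v$ with the entries outside
$J$ set to zero.

For $k\in L$, let $t_k$ be the least $t\ge0$ with
$\pi(\{j\in H:|f_j-f_k|>t\})\le\Lambda\pi_k$, and put
\[
K_k=\{j\in H:|f_j-f_k|>t_k\},\qquad D_k=|f_k|+t_k .
\]
For $k\in H$, put $K_k=\{j\in H\setminus\{k\}:\pi_j\ge\pi_k\}$. In both cases
$\pi(K_k)\le\Lambda\pi_k$. Define
\[
E=\sum_k\sum_{j\in K_k}g_{jk}\sqrt{\pi_j\pi_k}\,(f_j-f_k)^2,\qquad
M=\sum_{k\in L}\pi_kD_k^2 .
\]

\emph{Step 1: $Q[fv]\lesssim E+M$.}
Let $X$ be the supremum of $Q[\chi(f)v_H]$ over all $1$-Lipschitz
$\chi:\mathbb R\to\mathbb R$ with $\chi(0)=0$. It is finite, and
$Q[fv]\le2X+2M$. Fix such a $\chi$, and put $u_j=\chi(f_j)$ and
$q_{jk}=\operatorname{Re}(\bar v_jQ_{jk}v_k)$. The matrix $(q_{jk})$ is symmetric
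with zero row sums, so
\begin{equation}\label{eq:gs}
Q[uv_H]=-\frac12\sum_{j,k\in H}q_{jk}(u_j-u_k)^2-\sum_{j\in H,\,k\in L}q_{jk}u_j^2 .
\end{equation}
The first term is at most $E$. In the second, write
$u_j^2=\sum_{i\in\mathbb Z}p_i(f_j)$, where
$p_i=\min\{\chi^2,4^{i+1}\}-\min\{\chi^2,4^i\}$. For each $k$ we split this sum
according to whether $2^i\ge2D_k$.

The terms with $2^i\ge2D_k$ add up to at most $f_j^2$, and they vanish unless
$|f_j|>2D_k$. In that case $|f_j-f_k|>|f_j|/2>t_k$. So $j\in K_k$ and
$f_j^2\le4(f_j-f_k)^2$. These terms contribute at most $4E$.

With $L_i=\{k\in L:2^i<2D_k\}$, the other terms contribute at most
\[
\sum_i\bigl|(p_i(f)v_H)^\dagger Q\,v_{L_i}\bigr|
\le\Bigl(\sum_i4^{-i}Q[p_i(f)v_H]\Bigr)^{1/2}\Bigl(\sum_i4^i\pi(L_i)\Bigr)^{1/2}.
\]
The last sum is at most $\frac{16}3M$. For any signs $\varepsilon_i=\pm1$, the
function $\sum_i\varepsilon_i2^{-i}p_i$ is $4$-Lipschitz and vanishes at $0$.
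Averaging over independent uniform signs gives
$\sum_i4^{-i}Q[p_i(f)v_H]\le16X$. Altogether $X\le5E+10\sqrt{XM}$, so
$X\lesssim E+M$.

\emph{Step 2: writing $M$ in terms of edges.}
By convexity, $f_k^2\le\sum_j\pi_j(f_j-f_k)^2/\Pi$. If $t_k>0$, its minimality
shows that $J_k=\{j\in H:|f_j-f_k|\ge t_k\}$ has $\pi(J_k)>\Lambda\pi_k$.
Moreover $t_k^2\le\sum_{j\in J_k}\pi_j(f_j-f_k)^2/\pi(J_k)$. If a pair of
indices meets $L$, then its lighter member lies in $L$. Hence
$E+M\lesssim\sum\kappa_{jk}(f_j-f_k)^2$, where $\kappa_{jk}$ is the sum of those
of the following coefficients that apply:
\[
\text{(i) } g_{jk}\sqrt{\pi_j\pi_k}\ \ (j\in K_k),\qquad
\text{(ii) }\frac{\pi_j\pi_k}{\Pi}\ \ (k\in L,\ \pi_j\ge\pi_k),\qquad
\text{(iii) }\frac{\pi_j\pi_k}{\pi(J_k)}\ \ (k\in L,\ t_k>0,\ j\in J_k).
\]
Coefficient (i) is at most $\Lambda g_{jk}^2\pi_k+\pi_j/\Lambda$, and
$\sum_{j\in K_k}\pi_j/\Lambda\le\pi_k$. Coefficients (ii) and (iii) are at most
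$\pi_j/\Lambda$, and each sums over $j$ to at most $\pi_k$. This gives
\eqref{eq:a}.

In (i) we have $\pi_k\le\pi_j\le\Lambda\pi_k$, so the coefficient is at most
both $g_{jk}\pi_j$ and $g_{jk}\sqrt\Lambda\,\pi_k$. Coefficient (iii) is at most
$\pi_k$. In (i) and (iii) the index $j$ lies in $H$, so
$\pi_k\le\Lambda\pi_j\pi_k/\Pi$. This gives \eqref{eq:b}.
\end{proof}

\section{Proof of Proposition~\ref{prop:tests}}\label{app:tests}

Consider $\mathsf T(a,I,\tau)$ on the input $\varphi=f\psi$. Label each outcome
on $[d]\setminus\{a\}$ by its unique extension $x\in V$. By \eqref{eq:basis},
the bra on $j\in I$ is proportional to $\bra{x_j}+\xi_j\bra{1-x_j}$. For fixed
$x$, the $\xi_j$ are independent and uniform on the circle of radius
$\sqrt\tau$. Write $\xi^T=\prod_{j\in T}\xi_j$. In the basis
$\ket{x_a},\ket{1-x_a}$, the conditional vector of $\psi$ is
$(1+\tau)^{-|I|/2}(\Psi_0,\Psi_1)$, where
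\[
\Psi_0=\sum_{T\subseteq I,\ |T|\ \rm even}\xi^T\psi(x^T),\qquad
\Psi_1=\sum_{T\subseteq I,\ |T|\ \rm odd}\xi^T\psi(x^{T\cup\{a\}}).
\]
Define $\Phi_0,\Phi_1$ from $\varphi$ in the same way. By \eqref{eq:dist}, the
rejection probability is
\begin{equation}\label{eq:rej}
(1+\tau)^{-|I|}\sum_{x\in V}\E\frac{|W|^2}{p},\qquad
W=\Phi_0\Psi_1-\Phi_1\Psi_0,\quad p=|\Psi_0|^2+|\Psi_1|^2 .
\end{equation}
Here $p>0$ almost surely, because $\Psi_0$ has a nonzero constant term.

\begin{lemma}\label{lem:tilt}
If $\tau|I|\le1$, then the rejection probability of $\mathsf T(a,I,\tau)$ is
\[
\gtrsim\ \sum_x\frac{\tau\sum_{k\in I}\pi(x^{ak})\,\Delta(x,x^{ak})}{1+\tau\sum_{k\in I}A_{ak}(x)^2},
\]
where $x$ ranges over the strings with
$\tau^2\sum_{j<k;\ j,k\in I}A_{jk}(x)^2\le1/4$.
\end{lemma}

\begin{proof}
The prefactor in \eqref{eq:rej} is at least $1/e$. Fix an admissible $x$, and
put $S=\sum_{j<k;\,j,k\in I}A_{jk}^2$ and $\rho=\sum_{k\in I}A_{ak}^2$. The
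linear part of the polynomial $W$ is
\[
W_1=\sum_{k\in I}\xi_k\,\psi(x)\psi(x^{ak})\bigl(f(x)-f(x^{ak})\bigr).
\]
Distinct monomials in the $\xi_j$ are orthogonal, so $\E[W\overline{W_1}]=\E|W_1|^2$.
By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\E\frac{|W|^2}{p}\ge\frac{(\E|W_1|^2)^2}{\E[|W_1|^2p]} .
\end{equation}
Let $G=\sum_TG_T\xi^T$ be multilinear. In the product $W_1G$, a monomial of
degree $n+1$ arises in at most $n+1$ ways. Hence
\begin{equation}\label{eq:mult}
\E|W_1G|^2\le\E|W_1|^2\sum_T(|T|+1)\,\tau^{|T|}|G_T|^2 .
\end{equation}

We now bound the coefficients of $\Psi_0$ and $\Psi_1$ using \eqref{eq:pf}. For
$|T|=2n$, summing the row expansions of the Pfaffian gives
$n\Pf B_T=\sum_{j<k}\pm B_{jk}\Pf B_{T\setminus\{j,k\}}$, with $j,k\in T$. There
are $n(2n-1)$ terms, so
$|\Pf B_T|^2\le2\sum_{j<k}A_{jk}^2|\Pf B_{T\setminus\{j,k\}}|^2$. Induction on
$n$, followed by an expansion along row $a$, yields
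\[
\sum_{T\subseteq I,\ |T|=2n}|\Pf B_T|^2\le(2S)^n,\qquad
\sum_{T\subseteq I,\ |T|=2n+1}|\Pf B_{T\cup\{a\}}|^2\le(2n+1)\,\rho\,(2S)^n .
\]
Since $2\tau^2S\le1/2$, inequality \eqref{eq:mult} gives
$\E[|W_1|^2p]\lesssim\pi(x)(1+\tau\rho)\,\E|W_1|^2$. Insert this in
\eqref{eq:cs}, and use
$\E|W_1|^2=\tau\pi(x)\sum_{k\in I}\pi(x^{ak})\Delta(x,x^{ak})$.
\end{proof}

We compare each part of $\cE$ with the corresponding test.

\emph{Pair test.} For $I=\{k\}$ and $\tau=1$, expression \eqref{eq:rej} is the
sum of $\pi(x)\pi(z)\Delta(x,z)/(\pi(x)+\pi(z))$ over the edges
$\{x,z=x^{ak}\}$. Each coefficient is at least $\mu(x,z)/2$. The pair $a<k$ is
drawn with probability at least $2w_{ak}/(3\Lambda d)$. So the test rejects with
probability $\gtrsim\cE_{\rm pair}/(\Lambda d)$.

\emph{Dense tests.} For $\tau=d^{-s}$, every $x$ with $\alpha(x)\le d^s/2$ is
admissible in Lemma~\ref{lem:tilt}. Averaging over $a$ shows that the test
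rejects with probability $\gtrsim\cE_s/(\Lambda d)$.

\emph{Sparse test.} For $d<81$ we have $\cE_{\rm sp}\lesssim\cE_{\rm pair}$, so
assume $d\ge81$. Let $(x,a,k)$ be clear and $\tau=1/\Lambda$. Condition on
$k\in I$, an event of probability $q$. Apply Markov's inequality, after
truncating each summand at $1$ in the first two cases:
\begin{align*}
\Pr\Bigl[\tau\textstyle\sum_{b\in I\setminus\{k\}}A_{ab}^2>1\Bigr]&\le qS_1\le\tfrac1{16},\\
\Pr\Bigl[\tau^2\textstyle\sum_{b<b';\ b,b'\in I}A_{bb'}^2>\tfrac14\Bigr]&\le4(qS_2+q^2S_3)\le\tfrac{17}{64},\\
\Pr\bigl[\tau|I|>1\bigr]&\le(1+qd)/\Lambda\le\tfrac18 .
\end{align*}
With probability at least $1/2$, none of these events occurs. In that case
Lemma~\ref{lem:tilt} gives $\Delta(x,x^{ak})$ the coefficient
\[
\gtrsim\frac{\tau\pi(x^{ak})}{2+\tau A_{ak}^2}\gtrsim\min\{\pi(x),\pi(x^{ak})/\Lambda\}.
\]
Averaging over $I$ and $a$, the test rejects with probability
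$\gtrsim q\,\cE_{\rm sp}/d\gtrsim\cE_{\rm sp}/(\Lambda d)$.

Each of the tests is run with probability $1/6$, which proves
Proposition~\ref{prop:tests}. \qed

\section{Rerouting the edges that are not clear}\label{app:routing}

\begin{lemma}\label{lem:route}
Let $m(x,a,k)\ge0$, for $x\in V$ and $a\ne k$, vanish unless
$\pi(x^{ak})\ge\pi(x)$. Suppose that
\begin{enumerate}
\item[(R1)] $m(x,a,k)\le\pi(x^{ak})/\Lambda$;
\item[(R2)] $\sum_km(x,a,k)\le\pi(x)$ for all $x$ and $a$;
\item[(R3)] $\sum_{a,k}m(x,a,k)\le\pi(x)$ whenever $\alpha(x)>d^2/2$.
\end{enumerate}
Then $\sum_{x,a,k}m(x,a,k)\,\Delta(x,x^{ak})\lesssim\cE(f)$.
\end{lemma}

\begin{proof}
We distribute each weight $m=m(x,a,k)$ over paths from $x$ to $x^{ak}$ with at
most three steps. Steps between equal strings are omitted. Along such a path,
$\Delta(x,x^{ak})$ is at most three times the sum of $\Delta$ over the steps. It
therefore suffices to show that the total weight, or \emph{load}, placed on each
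edge is at most a constant times its coefficient in $\cE$. Since
$w_{jk}\ge1/\ell$, any load $\lesssim\mu/\ell$ is \emph{absorbed} by
$\cE_{\rm pair}$, where $\mu$ is the smaller probability of the two endpoints.
We use
\[
m\le\min\{\pi(x),\pi(x^{ak})/\Lambda\},\qquad\sum_{a,k}m(x,a,k)\le d\,\pi(x).
\]
Clear triples are covered directly by $\cE_{\rm sp}$. We assign every other
triple to one violated condition in \eqref{eq:clear}.

\medskip\noindent\textbf{Case I: $S_1>\Lambda$.}
Send the fraction
\[
\nu(b)=\min\{1,A_{ab}^2/\Lambda\}/S_1\le\min\{1,A_{ab}^2/\Lambda\}/\Lambda
\]
along $x\to x^{ab}\to x^{ak}$, for each $b\ne a$. By (R2), the first step
carries at most $\pi(x)\nu(b)\le\mu/\Lambda$ after summing over $k$. An edge
arises from $O(1)$ triples $(x,a,b)$, so this is absorbed.

The second step carries $m\nu(b)\le\mu(x^{ab},x^{ak})/\Lambda^2$. An edge arises
from $O(d)$ tuples $(x,a,k,b)$, since only $a$ is free. Its load is
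$\lesssim\mu d/\Lambda^2=\mu/\ell^2$, which is absorbed.

\medskip\noindent\textbf{Case II: $S_2>\Lambda$.}
Send the fraction
\[
\nu(b)=\min\{1,A_{kb}^2/\Lambda^2\}/S_2\le\min\{1,A_{kb}^2/\Lambda^2\}/\Lambda
\]
along $x\to x^{kb}\to x^{ak}$, for each $b\ne k$. The last step carries at most
$\mu(x^{kb},x^{ak})/\Lambda^2$, and only $k$ is free. It is absorbed as in
Case I.

Let $\lambda(x,k,b)$ be the load on the first step, summed over $a$. If
$\alpha(x)>d^2/2$, then (R3) gives $\lambda\le\pi(x)\nu(b)\le\mu/\Lambda$, which
is absorbed. Now let $\alpha(x)\le d^2/2$. Since $d^3=\Lambda^4$,
\begin{equation}\label{eq:lambda}
\lambda(x,k,b)\le\frac{d\,\pi(x^{kb})}{\Lambda^3}=\frac{\Lambda\,\pi(x^{kb})}{d^2},
\qquad\sum_k\lambda(x,k,b)\le\frac{d\,\pi(x)}\Lambda=\ell\,\pi(x).
\end{equation}
If $r_b(x)\le d$, the first bound is at most twice the coefficient of the term
$(x,b,k)$ of $\cE_2$.

If $r_b(x)>d$, we reroute once more. For each $n\in[d]$, send the fraction
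$A_{bn}^2/r_b^2$ of $\lambda(x,k,b)$ along $x\to x^{bn}\to x^{bk}$. Summed over
$k$, the step $x\to x^{bn}$ carries at most
\[
\frac{\ell\,\pi(x^{bn})}{r_b^2}\le\frac{2\Lambda\,\pi(x^{bn})}{d^2+r_b^2},
\]
which is covered by the term $(x,b,n)$ of $\cE_2$. By \eqref{eq:lambda}, the
step $x^{bn}\to x^{bk}$ carries at most
\[
\min\{\Lambda\pi(x^{bk}),\ \ell\pi(x^{bn})\}/d^2\le\Lambda\mu/d^2 .
\]
An edge arises from $O(d)$ tuples $(x,b,k,n)$, since only $b$ is free. Its load
is $\lesssim\Lambda\mu/d=\mu/\ell$, which is absorbed.

\medskip\noindent\textbf{Case III: $S_3>\Lambda^2$.}
Send the fraction
\[
\nu(b,b')=\min\{1,A_{bb'}^2/\Lambda^2\}/S_3\le\min\{1,A_{bb'}^2/\Lambda^2\}/\Lambda^2
\]
through $x^{bb'}$, for each $b<b'$. Summed over $a$ and $k$, the step
$x\to x^{bb'}$ carries at most $d\,\pi(x)\nu\le\mu d/\Lambda^2$, which is
absorbed. It remains to go from $x^{bb'}$ to $x^{ak}$ with weight
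\[
m\nu\le\mu_0/\Lambda^3,\qquad\mu_0:=\mu(x^{bb'},x^{ak}).
\]
If $\{b,b'\}$ meets $\{a,k\}$, the two strings are equal or adjacent. Otherwise
each of
\[
x^{\{a,k,b,b'\}},\quad x^{ab},\quad x^{kb'},\quad x^{ab'},\quad x^{kb}
\]
is adjacent to both. The expansion of a $4\times4$ Pfaffian gives
\[
A_{ak}A_{bb'}\le|\Pf B_{\{a,k,b,b'\}}|+A_{ab}A_{kb'}+A_{ab'}A_{kb},
\]
so one of the three terms on the right is at least $A_{ak}A_{bb'}/3$. If it is
the first, then $A_{ak}\ge1$ gives
$\pi(x^{\{a,k,b,b'\}})\ge\pi(x^{bb'})/9$. If not, one of the other four strings
has probability at least $\pi(x)A_{ak}A_{bb'}/3\ge\mu_0/3$. In either case we
pass through a string of probability at least $\mu_0/9$.

Each remaining step thus carries at most $9\mu/\Lambda^3$. The two flipped bits
of the step are among $a,k,b,b'$, and the string $x$ is determined up to $O(1)$
choices by the edge and these four indices. So an edge arises from $O(d^2)$
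tuples. Its load is $\lesssim\mu d^2/\Lambda^3=\mu/\ell$, which is absorbed.
\end{proof}

\section{Proof of Proposition~\ref{prop:poincare}}\label{app:poincare}

Both sides of the inequality split into real and imaginary parts and ignore
constants. So let $f$ be real with $\E_\pi f=0$, and write
$\|f\|^2=\E_\pi f^2$. By \eqref{eq:old}, $\|f\|^2\le\ell\,\cE_{\rm pair}(f)$. We
may therefore assume that $d$ exceeds any fixed constant.

Let $h(x)$ equal $1$ if $\alpha(x)\le d^2/4$, equal $0$ if $\alpha(x)\ge d^2/2$,
and be affine in $\alpha(x)$ in between. Then
\begin{equation}\label{eq:split}
\|f\|^2\le2\Var_\pi(hf)+2\|(1-h)f\|^2 .
\end{equation}

\subsection{Deep strings carry little weight}

Since $\pi(x)=\sum_{a,k}\pi(x^{ak})/\alpha(x)^2$, we have
\[
\|(1-h)f\|^2\le2\sum_{x:\ \alpha(x)>d^2/4}\ \sum_{a,k}\frac{\pi(x^{ak})}{\alpha(x)^2}
\Bigl(\Delta(x,x^{ak})+f(x^{ak})^2\Bigr).
\]
The terms with $f(x^{ak})^2$ sum to at most $32d^{-2}\|f\|^2$. Among the terms
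with $\Delta$, those with $\pi(x^{ak})<\pi(x)$ have coefficient at most
$32\mu/d^4$, so they are absorbed by $\cE_{\rm pair}$. For the others, the
weights $\pi(x^{ak})/\alpha(x)^2$ satisfy (R1)--(R3). Lemma~\ref{lem:route}
gives
\begin{equation}\label{eq:deep}
\|(1-h)f\|^2\lesssim\cE(f)+d^{-2}\|f\|^2 .
\end{equation}

\subsection{The depth changes slowly}

Let $z=x^{bc}$ with $b\ne c$, and evaluate all right-hand sides at $x$. For all
$j$ and $k$,
\[
|A_{jk}(z)-A_{jk}(x)|\le\frac{A_{bj}A_{ck}+A_{bk}A_{cj}}{A_{bc}} .
\]
For distinct $b,c,j,k$, this follows from
$A_{jk}(z)=|\Pf B_{\{b,c,j,k\}}|/A_{bc}$. For $j=b$ and $k\ne b$, it follows
from $A_{bk}(z)=A_{ck}/A_{bc}$, since the right side is
$A_{ck}/A_{bc}+A_{bk}$. The other coincidences with $b$ or $c$ are symmetric,
and the case $j=k$ is trivial. Taking Frobenius norms,
\begin{equation}\label{eq:lip}
|\alpha(z)-\alpha(x)|\le2\,r_b(x)\,r_c(x)/A_{bc}(x).
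\end{equation}

Now suppose that $\pi(x)\ge\pi(z)$ and $h(x)\ne h(z)$. Put
$F(x)=\max\{d^2,\alpha(x)\}$. We claim that
\begin{equation}\label{eq:dh}
\alpha(x)\le d^4/2,\qquad
|h(x)-h(z)|\le\min\Bigl\{1,\ \frac{8\,r_b(x)\,r_c(x)}{A_{bc}(x)\,F(x)}\Bigr\}.
\end{equation}
If $\alpha(x)\le d^2$, this follows from \eqref{eq:lip}, because $h$ is
$(4/d^2)$-Lipschitz in $\alpha$. If $\alpha(x)>d^2$, then $h(x)=0$, so
$\alpha(z)<d^2/2$. Hence $|\alpha(x)-\alpha(z)|\ge F(x)/2$, and the second
bound again follows from \eqref{eq:lip}. For the first bound, apply
\eqref{eq:lip} at $z$, where $A_{bc}(z)\ge1$. This gives
$\alpha(x)\le\alpha(z)+\alpha(z)^2\le d^4/2$.

\subsection{The variance of the localized function}

Apply Lemma~\ref{lem:ham} to $hf$, and then Lemma~\ref{lem:star} to each star
$y$. This yields coefficients $\kappa_{jk}(y)$ and $m_{jk}(y)$. Write $x=y^j$
for the heavier endpoint and $z=y^k$ for the lighter one. From
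\[
h(x)f(x)-h(z)f(z)=h(z)\bigl(f(x)-f(z)\bigr)+\bigl(h(x)-h(z)\bigr)f(x)
\]
we obtain $\Var_\pi(hf)\lesssim\Sigma_1+\Sigma_2$, where
\[
\Sigma_1=\sum_{y,j,k}\kappa_{jk}(y)\,h(z)^2\,\Delta(x,z),\qquad
\Sigma_2=\sum_{y,j,k}\kappa_{jk}(y)\,\bigl(h(x)-h(z)\bigr)^2f(x)^2 .
\]

In $\Sigma_1$ we use \eqref{eq:a}. The part $\Lambda g_{jk}^2\pi(z)$ is at most
$w_{jk}\mu(x,z)$, so it is covered by $\cE_{\rm pair}$. For the other part, put
$m(z,k,j)=h(z)^2m_{jk}(z^k)$. After division by an absolute constant, these
weights satisfy (R1) and (R2). They satisfy (R3) because $h(z)=0$ when
$\alpha(z)>d^2/2$. By Lemma~\ref{lem:route}, $\Sigma_1\lesssim\cE(f)$.

In $\Sigma_2$ we use \eqref{eq:b} and \eqref{eq:dh}. The star $y=x^j$ has total
mass $\Pi=\pi(x)r_j(x)^2$, and $\pi(z)=\pi(x)A_{jk}(x)^2$. Hence
\[
\kappa_{jk}(x^j)\bigl(h(x)-h(z)\bigr)^2\lesssim\pi(x)\min\Bigl\{g_{jk}+\frac1\Lambda,\ \
\Lambda(1+g_{jk}\sqrt\Lambda)\frac{r_k(x)^2}{F(x)^2}\Bigr\}.
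\]
Sum over $j$, using $\sum_jg_{jk}\le\sqrt{2d}$. The first entries sum to
$O(\Lambda)$, and the second entries sum to $O(\Lambda d\,r_k^2/F^2)$. Therefore
\[
\Sigma_2\lesssim\Lambda\sum_{x:\ \alpha(x)\le d^4/2}\ \sum_k\pi(x)f(x)^2
\min\Bigl\{1,\frac{d\,r_k(x)^2}{F(x)^2}\Bigr\}.
\]
Substituting $\pi(x)=\sum_n\pi(x^{kn})/r_k(x)^2$ gives
\[
\Sigma_2\lesssim\sum_{x:\ \alpha(x)\le d^4/2}\ \sum_{k,n}\Lambda\,\pi(x^{kn})
\min\Bigl\{\frac1{r_k(x)^2},\frac d{F(x)^2}\Bigr\}\Bigl(\Delta(x,x^{kn})+f(x^{kn})^2\Bigr).
\]
We always have $d/F^2\le d^{-3}$. So the terms with $\Delta$ and
$\alpha(x)\le d^3/2$ are covered by $\cE_3$. If $\alpha(x)>d^3/2$, then
$d/F^2\le4d^{-5}$, and the terms with $\Delta$ are covered by $\cE_4$. The terms
with $f(x^{kn})^2$ sum to at most
$\Lambda d^{-3}\cdot d^2\|f\|^2=\|f\|^2/\ell$. Thus
\begin{equation}\label{eq:loc}
\Var_\pi(hf)\lesssim\cE(f)+\|f\|^2/\ell .
\end{equation}

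Combining \eqref{eq:split}, \eqref{eq:deep} and \eqref{eq:loc} gives
$\|f\|^2\le C'\bigl(\cE(f)+d^{-1/4}\|f\|^2\bigr)$ for an absolute constant $C'$.
For $d\ge(2C')^4$, the last term can be moved to the left-hand side. \qed

\section{Computing the conditional state}\label{app:classical}

It is known that product-basis measurements of matchgate states can be simulated
efficiently \cite{Brod}. We record an explicit formula with cost $O(d^3)$.

Append an empty mode if necessary, so that $d$ is even. Obtain one string $x$
with $\psi(x)\ne0$ by simulating a computational-basis measurement. After the
bits of $x$ are flipped, the state is annihilated by the operators
$a_j-\sum_kB_{jk}a_k^\dagger$. Its annihilators form an eigenspace of its
covariance matrix, so $B=B(x)$ is found by linear algebra. This is done once, in
$O(d^3)$ operations.

For antisymmetric matrices $U$ and $U'$ of even order, one has
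\cite[Lemma 4.2]{Stembridge}
\[
\Pf(U+U')=\sum_{|T|\ \rm even}(-1)^{\sum_{j\in T}j-|T|/2}\,\Pf U_T\,\Pf U'_{[d]\setminus T}.
\]
Take $U_{jk}=-(-1)^{j+k}s_js_k$ and $U'_{jk}=t_jt_kB_{jk}$ for $j<k$. The
antisymmetric matrix with all entries above the diagonal equal to $1$ has
Pfaffian $1$. Hence $\Pf U_T=(-1)^{\sum_{j\in T}j+|T|/2}\prod_{j\in T}s_j$, and
the signs cancel. By \eqref{eq:pf},
\[
\Bigl(\bigotimes_{j}\bigl(s_j\bra{x_j}+t_j\bra{1-x_j}\bigr)\Bigr)\ket\psi=\psi(x)\Pf(U+U').
\]
Use the observed bras on the qubits $j\ne a$, and the two computational-basis
bras on qubit $a$. The two resulting Pfaffians are the components of the
conditional state, up to a common factor. Each takes $O(d^3)$ arithmetic
operations.

\end{document}
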